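# A Joinpoint Changepoint Test Valid for All Stationary Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joinpoint model lets the slope of a continuous trend change at an unknown time. Persistent noise can imitate such a change. This paper constructs a test whose level holds, at every sample size, for all Gaussian errors with stationary second differences, with no condition on their autocovariances. The test rests on a Student-type inequality for stationary Gaussian sequences whose best constant is $\sqrt e$. Power is studied over a class of regular spectra that includes white noise, sums of red noises, long memory and the random walk. On this class the test attains, constant included, the minimax detection boundary $\sqrt{2\log\log n}$ of an oracle who knows the covariance. Unknown autocorrelation does have a price at small levels $\alpha$. For a mid-sample joinpoint in white noise, the necessary and sufficient signal-to-noise ratio has order $\log^2(1/\alpha)$ instead of $\log^{1/2}(1/\alpha)$, provided that $\log(1/\alpha)$ is at most a small multiple of $n$.

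**Keywords:** Autocorrelation, Detection Boundary, Joinpoint Model, Self-Normalization, Unit Root.

## 1. Introduction

Whether a trend has changed its slope is a recurring question in climatology, economics and epidemiology. When the trend cannot jump, the natural description is a joinpoint model, in which two lines meet at an unknown time. Shi and Lund (2025) derive the null limit of the trimmed maximal $t$ statistic in this model for independent errors, apply it to global temperatures, and name dependent errors as an extension.

Dependence is the main obstacle in such applications. Positively correlated noise wanders, and its wandering can be mistaken for a change (Lund et al., 2023). Conclusions about a recent surge in warming are accordingly drawn under a fitted autoregression (Beaulieu et al., 2024). A skeptic can reply that the noise has a slow component which the fitted model missed.

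Several tests address this objection. Harvey et al. (2009), Perron and Yabu (2009) and Sayginsoy and Vogelsang (2011) allow either short memory or a unit root, and Iacone et al. (2013) allow an unknown order of fractional integration. Their guarantees are asymptotic and restrict the form of the dependence. Fryzlewicz (2024) gives finite-sample guarantees for autoregressions of a stated order. On the negative side, Preinerstorfer and Pötscher (2016) show that the usual autocorrelation-robust regression tests suffer severe size or power failures over rich classes of errors.

This leaves open whether a joinpoint can be tested for with no assumption on the autocorrelation, and at what cost. For Gaussian errors we obtain three results.

1. One test has level $\alpha$ for every $n$ and every autocovariance structure with stationary second differences (Theorem 2).
2. Over a nonparametric class of regular spectra, we bound the smallest slope change that any such test can detect. Our test attains the bound up to a constant whenever $\log(1/\alpha)$ lies between an iterated logarithm and a small multiple of $n$ (Theorem 3).
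3. At a fixed level, and uniformly over that class, our test has the same minimax detection boundary as the best test that knows the covariance (Theorem 4).

## 2. Model and Changepoint Test Statistic

We index the record by $t=0,\dots,n+1$ and write
$$X_t=\mu_0+\mu_1t+\beta\,(t-k)_++\epsilon_t,\qquad 1\le k\le n .$$
The null hypothesis is $\beta=0$, and $k,\mu_0,\mu_1$ are unknown. The second differences are
$$U_t=X_{t+1}-2X_t+X_{t-1}=\beta\,1(t=k)+\zeta_t,\qquad 1\le t\le n .$$
A *test* always means a test based on $U=(U_1,\dots,U_n)^\top$, that is, one unaffected by adding a line to the data. The assumption needed for the level is:

**(G)** $\{\zeta_t\}$ is a zero-mean stationary Gaussian sequence.

This covers every zero-mean stationary Gaussian $\{\epsilon_t\}$, as well as its single and double partial sums.

Let $T$ be the covariance matrix of $U$. If $T$ is known and nonsingular, the generalized least squares statistic for a change at $k$ is
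$$J_k=(T^{-1}U)_k/\tau_k,\qquad \tau_k^2=(T^{-1})_{kk}.$$
It has unit variance, and the modulus of its mean is
$$\Delta=|\beta|\,\tau_k ,$$
which we call the oracle signal-to-noise ratio. For independent errors $J_k$ is the statistic of Shi and Lund (2025). Extreme value limits for untrimmed maxima of this kind go back to Jarušková (1998).

We do not estimate $T$. Each local contrast is instead compared with translates of itself. This device appears in Carlstein (1986) and Andrews (2003), with asymptotic justifications. Finite-sample bounds for Student ratios are known for independent Gaussian variables with unequal variances (Bakirov and Székely, 2006; Ibragimov and Müller, 2010), and phase randomization (Theiler et al., 1992) is exact for circular Gaussian series. The following inequality needs neither independence nor circularity, and appears to be new.

**Theorem 1.** *Let $(Y_0,\dots,Y_m)$, $m\ge1$, be a zero-mean Gaussian vector with a Toeplitz covariance matrix. Then, for every $s>0$,*
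$$\Pr\Big(Y_0^2>s\sum_{j=1}^mY_j^2\Big)\le\sqrt e\,(1+s)^{-m/2}.\tag{1}$$
*No smaller absolute constant can replace $\sqrt e$, and the exponent $m/2$ cannot be increased.*

*Proof.* The event is open. By adding small white noise and passing to the limit, we may assume that the covariance is nonsingular. Put $Y=(Y_1,\dots,Y_m)^\top$ and $\Gamma=\operatorname{Cov}(Y)$. Let $Z_i=Y_i+W_i$, where the $W_i$ are auxiliary independent standard normal variables, and define
$$q_j=\operatorname{Var}(Y_0\mid Z_1,\dots,Z_j)=\min_{a\in\mathbb R^j}\Big\{\operatorname{Var}\Big(Y_0-\sum_{i=1}^ja_iY_i\Big)+|a|^2\Big\},\qquad 0\le j\le m.$$
Multiplying all $Y_i$ by a positive constant leaves the event unchanged and moves $q_m$ continuously over $(0,\infty)$. We may therefore assume that $q_m=s$.

Let $a$ be the minimizer for $j=m$, and put $R=Y_0-a^\top Y$ and $V=\operatorname{Var}(R)>0$. The normal equations give
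$$\operatorname{Cov}(Y,R)=a,\qquad \operatorname{Cov}(Y_0,R)=V+|a|^2=s.$$
Thus $\tilde Y=Y-aR/V$ is independent of $R$ and has covariance $\tilde\Gamma=\Gamma-aa^\top/V$. Also $Y_0=sR/V+a^\top\tilde Y$. Expanding squares yields
$$Y_0^2-s|Y|^2=s\,(R^2/V-Q),\qquad Q=\tilde Y^\top M\tilde Y,\qquad M=I-aa^\top/s.\tag{2}$$
The matrix $M$ is positive definite, with $\det M=V/s$ and $M^{-1}=I+aa^\top/V$. Since $\Pr(\chi_1^2>x)\le e^{-x/2}$, the probability in (1) is at most $E e^{-Q/2}=D^{-1/2}$, where
$$D=\det(I+M\tilde\Gamma)=\det M\,\det(M^{-1}+\tilde\Gamma)=\frac Vs\det(I+\Gamma).$$
Cauchy–Schwarz gives $s^2\le Vq_0$. Stationarity gives $\operatorname{Var}(Z_i\mid Z_{i+1},\dots,Z_m)=1+q_{m-i}$. Hence
$$D\ge\frac s{q_0}\prod_{j=0}^{m-1}(1+q_j).\tag{3}$$

Given $Z_1,\dots,Z_j$, both $Y_0$ and $Y_{j+1}$ have variance $q_j$, by time reversal. Their conditional covariance is therefore at most $q_j$ in modulus, and
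$$q_j\ge q_{j+1}\ge q_j-\frac{q_j^2}{1+q_j}=\frac{q_j}{1+q_j}.$$
So $d_j=1/q_{j+1}-1/q_j$ lies in $[0,1]$. Because $q_j\ge s$, the ratio $(1+xq_j)/(1+xs)$ is nondecreasing in $x\ge0$. Consequently
$$\frac{1+q_j}{1+s}\ge\frac{1+d_jq_j}{1+d_js}\ge\frac{q_j}{q_{j+1}}\,e^{-sd_j}.$$
Multiply over $j<m$ and use $\sum_jd_j\le1/s$. Then (3) becomes
$$D\ge e^{-1}(1+s)^m,\tag{4}$$
which proves (1).

If all $Y_j$ equal one normal variable and $s<1/m$, the probability is one. Letting $s\uparrow1/m$ and then $m\to\infty$ shows that $\sqrt e$ is best possible. For independent $Y_j$ the probability is a Student tail, of order $s^{-m/2}$ as $s\to\infty$. ∎

Table 1 gives the resulting critical values for a single prespecified contrast.

**Table 1.** Critical values for $|Y_0|/(m^{-1}\sum_{j=1}^mY_j^2)^{1/2}$ from (1). Student values, which assume independence, are in parentheses.

| $m$ | $\alpha=0.05$ | $\alpha=0.01$ | $\alpha=0.001$ |
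|---|---|---|---|
| 5 | 3.90 (2.57) | 5.79 (4.03) | 9.58 (6.87) |
| 10 | 3.18 (2.23) | 4.21 (3.17) | 5.83 (4.59) |
| 20 | 2.89 (2.09) | 3.65 (2.85) | 4.69 (3.85) |
| $\infty$ | 2.64 (1.96) | 3.20 (2.58) | 3.85 (3.29) |

The best contrast depends on the unknown $k$ and $T$, so we search over a family. Let $b_r$ be the uniform mass function on $\{0,\dots,r-1\}$, and let $B_r=r\,b_r*b_r*b_r*b_r$. This discrete cubic B-spline is supported on $\{0,\dots,4r-4\}$ and satisfies $\sum_iB_r(t-ir)=1$. Fix once and for all an enumeration $z^{(0)}=(1),z^{(1)},z^{(2)},\dots$ of the nonzero integer vectors of all finite lengths.

Take a power of two $r\le n$, an integer $p\ge0$, and a vector $z=z^{(a)}=(z_0,\dots,z_{\nu-1})$ with $a\le n$. Set
$$c_t=\sum_{i=0}^{\nu-1}z_iB_r\big(t-1-(p+i)r\big).\tag{5}$$
This sequence is supported in the window $(pr,pr+\ell]$, where $\ell=(\nu+3)r$. There are $m=\lfloor(n-pr)/\ell\rfloor-1$ further disjoint windows to its right. If $m\ge1$, form
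$$Y_j=\sum_tc_{t-j\ell}\,U_t\quad(0\le j\le m),\qquad S=Y_0^2\Big/\sum_{j=1}^mY_j^2,$$
with $0/0=0$. Give this contrast the weight
$$w=\tfrac12\,w_{\lfloor\log_2(n/r)\rfloor}\,w_p\,w_a,\qquad w_i=\frac1{\log_2(i+2)}-\frac1{\log_2(i+3)}\asymp\frac1{(i+2)\log^2(i+2)} .$$
Do the same for the reversed series $(U_n,\dots,U_1)$. This gives $O(n^2)$ contrasts of total weight at most one. Our statistic is
$$P_n=\min\ \frac{\sqrt e\,(1+S)^{-m/2}}{w},$$
where the minimum is over all these contrasts. The test rejects when $P_n<\alpha$.

**Theorem 2.** *Under (G) and $\beta=0$, we have $\Pr(P_n<\alpha)\le\alpha$ for every $n$ and every $\alpha\in(0,1)$.*

*Proof.* Each vector $(Y_0,\dots,Y_m)$ is zero-mean Gaussian with Toeplitz covariance. By Theorem 1 it causes a rejection with probability at most $\alpha w$. Now sum over contrasts. ∎

For the power results we need some regularity. Write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$ and $\hat c(\omega)=\sum_tc_te^{-it\omega}$. Suppose that $\{\zeta_t\}$ has spectral density $g$, normalized so that
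$$\operatorname{Var}\Big(\sum_tc_t\zeta_t\Big)=\|c\|_g^2:=\int|\hat c|^2g .$$
For $K\ge1$, let $\mathcal G(K)$ consist of the densities that are positive on $(0,\pi]$ and satisfy, for $0<\omega\le\omega'\le\pi$,
$$\frac1K\Big(\frac{\omega'}\omega\Big)^{1+1/K}\le\frac{g(\omega')}{g(\omega)}\le K\Big(\frac{\omega'}\omega\Big)^5,\qquad \Big|\log\frac{g(\omega')}{g(\omega)}\Big|\le K\log\frac{\omega'}\omega .\tag{6}$$

For AR(1) errors with coefficient $\phi\in[0,1]$, we have $g=\sigma^2x^4/\{(1-\phi)^2+\phi x^2\}$ with $x=2\sin(\omega/2)$, and this lies in $\mathcal G(4)$. The class is a convex cone. It therefore contains every sum of independent such components, with arbitrary variances and time scales. Each ARFIMA model with memory parameter $d\in[-1/2,3/2)$ and a causal, invertible ARMA part lies in some $\mathcal G(K)$.

Let $k^*=\min(k,n+1-k)$, and put
$$L=\log(1/\alpha),\qquad L'=L+\log\log(en/k^*).$$
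For $0<x\le n$ define
$$\beta_*(x)^2=x\,h\,g(1/h),\qquad\text{where } h=\min(k^*,n/x).$$

**Theorem 3.** *Assume (G), $g\in\mathcal G(K)$ and $L\ge2$. There is a constant $C$, depending only on $K$, for which the following hold.*

*(a) If $L\le n$ and $|\beta|\le\beta_*(L)/C$, then every test that has level $\alpha$ for all stationary Gaussian errors has power below $1/2$. This includes tests designed for the given $k$, $\beta$ and $g$.*

*(b) If $L'\le n/32$ and $|\beta|\ge C\beta_*(L')$, then $\Pr(P_n<\alpha)\ge1-\alpha$.*

The two thresholds have the same order when $L\ge\log\log(en/k^*)$. The iterated logarithm pays for not knowing $k$. The next result shows that even an oracle must pay it.

**Theorem 4.** *Assume (G). Fix $K$ and $\delta\in(0,1)$, and let $g\in\mathcal G(K)$, $k$ and $\beta$ vary arbitrarily as $n\to\infty$.*

*(a) If $\alpha$ is fixed and $\Delta\ge(1+\delta)\sqrt{2\log\log n}$, then $\Pr(P_n<\alpha)\to1$.*

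*(b) Fix $\alpha$, and consider any tests that have level $\alpha$ at the true $g$. There are $k$ and $\beta$ with $\Delta=(1-\delta)\sqrt{2\log\log n}$ at which their power is at most $\alpha+o(1)$.*

*(c) If $\alpha\to0$, $L'k^*/n\to0$ and $\Delta\ge(1+\delta)\sqrt{2L'}$, then $\Pr(P_n<\alpha)\to1$.*

Some distributional assumption is unavoidable. Add to $\{\zeta_t\}$ independent variables that equal $\pm\beta$ with probability $1/(2n)$ each and vanish otherwise. The result is stationary, and with probability at least $1/e$ exactly one added term is nonzero. A test of level $\alpha$ for all stationary $\{\zeta_t\}$ therefore has power at most $e\alpha$, averaged over $k$ and the sign of $\beta$, however large $|\beta|$ is. Normality itself can be relaxed, at the expense of constants.

**Proposition 5.** *Let $\kappa\ge2$. Let $\xi_l$ be independent, with mean zero, variance one, densities bounded by $\kappa$, and $E\exp(\xi_l^2/\kappa^2)\le2$. Suppose that $Y_0,\dots,Y_m$ are mean-square convergent linear combinations of the $\xi_l$ with a Toeplitz covariance matrix. Then the probability in (1) is at most $C(1+s)^{-m/C}$, where $C\ge1$ depends only on $\kappa$.*

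If this bound replaces (1) in the definition of $P_n$, then Theorem 2 holds for every linear process $\{\zeta_t\}$ with such innovations, whatever its filter.

## 3. Application

We first read off the cost of unknown autocorrelation for a fixed ARFIMA model as above, where $g(\omega)\asymp\omega^{4-2d}$. By (11) in the Appendix, the threshold $\beta_*(L)$ corresponds to
$$\Delta^2\asymp L\,\max(1,\,Lk^*/n)^{3-2d}.$$
An oracle who knows $k$ and $T$ needs $\Delta^2\asymp L$. A recent joinpoint, with $k^*$ much smaller than $n/L$, thus incurs no cost from the unknown covariance, because the earlier record supplies enough translates. A mid-sample joinpoint requires $\Delta\asymp L^2$ in white noise and $\Delta\asymp L$ for random walk errors.

For the 1850–2023 temperature record, Shi and Lund (2025) report a statistic of 17.46 at 1972. Take this as the truth, with white noise of variance $\sigma^2$, $n=172$, $k=122$ and $\Delta=17.46$. Then $\beta^2\approx0.0192\sigma^2$. Bound (13) below, with $v=10^{-4}\sigma^2$, puts this model within Kullback–Leibler divergence 16 of a model with no joinpoint. By (12), every test valid for all stationary Gaussian errors then has power below $1/2$ at level $10^{-15}$, although the normal tail at 17.46 is below $10^{-60}$. This does not put the change in doubt, but it shows how much of the nominal significance comes from the error model.

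The method also counts joinpoints. Let $EU_t=\beta_t$ be arbitrary, and let $N$ be the number of nonzero $\beta_t$. Consider the intervals $I=(a,a+2^j]\subset(0,n]$ with $j\ge1$ and $a$ a multiple of $2^{j-1}$. Apply the test to $(U_t)_{t\in I}$ at level $\alpha_I=\alpha|I|^2/(4n^2)$, and let $\hat N$ be the largest number of disjoint rejected intervals. Reporting such intervals follows Fryzlewicz (2024).

**Corollary 6.** *Assume (G) and $\alpha\le e^{-2}$.*

*(a) With probability at least $1-\alpha$, every rejected interval contains a joinpoint, and so $\hat N\le N$.*

*(b) Suppose also that $g\in\mathcal G(K)$, and that the joinpoints are at least $D\le n$ apart from each other and from $0$ and $n+1$. Put $L_D=\log\{n/(\alpha D)\}$. There is $C=C(K)$ such that $\Pr(\hat N=N)\ge1-\alpha$ whenever $D\ge CL_D$ and $\beta_t^2\ge CD\,g(L_D/D)$ at each joinpoint.*

## 4. Conclusion

For Gaussian errors, a joinpoint can be tested for without modeling the autocorrelation. The level holds in finite samples under (G) alone. Over $\mathcal G(K)$, the fixed-level detection boundary is that of the oracle, and Theorem 3 identifies the loss at small levels.

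Three limitations remain. Optimality is proved only over $\mathcal G(K)$. The weights in $P_n$ were chosen for the theory; we report no simulations, and we expect the test to be conservative on short records. Finally, a rejection is evidence against a line plus noise satisfying (G), so outliers or a variance change can also cause one.

## 5. Appendix: the remaining proofs

Unless stated otherwise, $C$ and the constants in $\asymp$ depend only on $K$, and $C$ may change from line to line. Subscripts show further dependence. The test and the law of the noise are invariant under time reversal, so we assume that $k=k^*\le(n+1)/2$.

### Spectral estimates

For $h\ge1$ put $\Lambda(h)^2=1/\{h\,g(1/h)\}$. With $x=h|\omega|$, condition (6) gives
$$\frac{\min(x^5,x^{1+1/K})}K\le\frac{g(\omega)}{g(1/h)}\le K(x+x^5),\qquad \frac1K\le\frac{\Lambda(h')^2}{\Lambda(h)^2}\le K\Big(\frac{h'}h\Big)^4\quad(h'\ge h).\tag{7}$$
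The function $\rho(x)=\min(x,x^{-1-1/K})$ is integrable on $(0,\infty)$, and (7) implies
$$\min(1,x)^6/g(\omega)\le K\Lambda(h)^2\,h\,\rho(x).\tag{8}$$

Let $\psi_k(\omega)=e^{ik\omega}(1-e^{-ik\omega})^3$, so that $|\psi_k|\le8\min(1,k|\omega|)^3$. If a summable sequence $c$ vanishes for $t\le0$, then $c_k=c_k-3c_0+3c_{-k}-c_{-2k}$. Fourier inversion, Cauchy–Schwarz and (8) give
$$c_k=\int\hat c\,\psi_k,\qquad |c_k|\le C\Lambda(k)\|c\|_g.\tag{9}$$

Next, $|\hat b_r|\le\min\{1,\pi/(r|\omega|)\}$, so $|\hat b_r|^6g\le Cg(1/r)$ by (7). A spline with real coefficients $y_i$ is the convolution of $b_r^{*3}$ with a step sequence of squared norm $r|y|^2$. Hence
$$\Big\|\sum_iy_iB_r(\cdot-1-ir)\Big\|_g^2\le C|y|^2/\Lambda(r)^2.\tag{10}$$

Given $1\le h\le k$, let $r$ be the largest power of two not exceeding $\max(1,h/32)$, so that $h/64\le r\le h$. At most four translates of $B_r$ are nonzero at any point. Thus some $p$ satisfies $B_r(k-1-pr)\ge1/4$. We call $B_r(\cdot-1-pr)$ the *bump at scale $h$*. It is the indicator of $k$ when $r=1$, and otherwise $4r\le k/8$. In both cases $0\le pr\le k-1$ and the bump is supported in $[1,n]$.

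Now $\tau_k$ is the maximum of $c_k/\|c\|_g$ over nonzero $c$ supported in $[1,n]$. Using (9) for the upper bound, and (10) with the bump at scale $k$ for the lower bound, we get
$$\tau_k\asymp\Lambda(k).\tag{11}$$

### Proof of Theorem 3(a)

For $v\ge0$, the test has level $\alpha$ under $U\sim N(0,T+vI)$. Indeed, take stationary errors with spectral densities $\min\{j,(g+v)/|1-e^{i\omega}|^4\}$. As $j\to\infty$, the covariance of $U$ tends to the nonsingular matrix $T+vI$, so the laws converge in total variation.

Let $\mathrm{KL}$ be the divergence of the true law of $U$ from $N(0,T+vI)$. The data processing inequality gives
$$\text{power}\le(\mathrm{KL}+\log2)/L.\tag{12}$$
Since $L\ge2$, it suffices to find $v$ with $\mathrm{KL}\le L/10$. Write $|\beta|=\theta\beta_*(L)$, and note that $\beta_*(L)^2=L/\Lambda(h)^2$.

If $h=k$, take $v=0$. Then $2\,\mathrm{KL}=\Delta^2\le C\theta^2L$ by (11), which suffices for small $\theta$.

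Now suppose that $h=n/L$. For every $j$ and $v>0$, Cauchy–Schwarz gives
$$\{(T+vI)^{-1}\}_{jj}=\max_c\frac{c_j^2}{\|c\|_{g+v}^2}\le\int\frac1{g+v}.$$
Summing over $j$ and integrating in $v$ bounds $\log\det(T+vI)-\log\det T$ by $n\int\log(1+v/g)$. Also $\operatorname{tr}\{(T+vI)^{-1}T\}\le n$. The formula for the Gaussian divergence therefore yields
$$2\,\mathrm{KL}\le n\int\log(1+v/g)+\beta^2\int\frac1{g+v}.\tag{13}$$

Take $h'=h/\eta$ with $0<\eta<1$, and $v=g(1/h')$. By (7), the first integral is at most $C/h'$. Since $v/(g+v)\le\log(1+v/g)$, the second is at most $C\Lambda(h')^2\le C\eta^{-4}\Lambda(h)^2$. Thus $2\,\mathrm{KL}\le C(\eta+\eta^{-4}\theta^2)L$. Choose $\eta$ small, and then $\theta$ small. ∎

### Proof of Theorem 3(b)

A contrast causes a rejection exactly when
$$Y_0^2>m\,(e^{2A/m}-1)\cdot\frac1m\sum_{j=1}^mY_j^2,\qquad A=\log\frac{\sqrt e}{\alpha w}.\tag{14}$$
Use the bump at scale $h=\min(k,n/L')$, which is a contrast with $z=z^{(0)}$. Because $L'\le n/32$, we have $n/r\ge32L'$. Hence $m\ge n/(8r)-2\ge2L'$.

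Also $k/h\le L'$. This gives $p\le64L'$ and $n/r\le64L'n/k$, so $A\le CL'$. The multiplier $m(e^{2A/m}-1)$ in (14) is therefore at most $CL'$.

The time $k$ lies in window zero. Thus $|EY_0|\ge|\beta|/4$, while $Y_1,\dots,Y_m$ have mean zero. By (10) and (7), the covariance matrix of $(Y_0,\dots,Y_m)$ has norm at most $v:=C/\Lambda(h)^2$. Consequently
$$\Pr\Big(\sum_{j=1}^mY_j^2>6mv\Big)\le\Pr(\chi_m^2>6m)\le e^{-m}\le\frac\alpha2,$$
$$\Pr\big(|Y_0-EY_0|>2\sqrt{vL'}\big)\le e^{-2L'}\le\frac\alpha2.$$
Outside these two events, (14) holds once $\beta^2\ge CL'/\Lambda(h)^2=C\beta_*(L')^2$. ∎

### Approximation of the oracle contrast

The sharp constant requires that finitely many spline shapes be nearly efficient for all $g$, $k$ and $n$ at once.

**Lemma 7.** *For each $\eta\in(0,1/2)$ there is a finite set $\mathcal Z$ of integer vectors, depending only on $\eta$ and $K$, with the following property. Let $g\in\mathcal G(K)$ and $k\ge1$. Let $c$ be finitely supported in $[1,\infty)$ with $\|c\|_g=1$. Then there are $z\in\mathcal Z$, a power of two $r\in[k/C_\eta,k]$ and $\lambda\in(0,\Lambda(r)]$ such that $c'=\lambda\sum_{i\ge0}z_iB_r(\cdot-1-ir)$ satisfies*
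$$\|c'\|_g\le1+C\eta,\qquad|c'_k-c_k|\le C\eta\Lambda(k).$$

*Proof.* We choose large integers $R_1,R_2,R_3$ in that order, depending only on $\eta$ and $K$. Write $x=k|\omega|$ and $\nabla c_t=c_t-c_{t-1}$.

*Step 1: band-pass filtering.* For $h>0$ let $H_h=1/(1+y)$, where $y=h(1-e^{-i\omega})$. This is the transfer function of a summable causal filter. Since $\operatorname{Re}y\ge0$,
$$|H_h|\le\min(1,1/|y|),\qquad|1-H_h|\le\min(1,|y|),\qquad|y|\asymp h|\omega|.$$
Hence $F=H_{k/R_1}^4(1-H_{kR_1})^3$ satisfies
$$|F|\le1,\qquad|F|\le C_{R_1}\min(x^3,x^{-4}),\qquad|F-1|\le C\min\Big(1,\frac x{R_1}+\frac1{R_1x}\Big).$$
Define $c^{(1)}$ by $\hat c^{(1)}=F\hat c$. It vanishes for $t\le0$, and $\|c^{(1)}\|_g\le1$. By (8) and (9),
$$|c_k^{(1)}-c_k|^2\le C\Lambda(k)^2\int_0^\infty\min\Big(1,\frac x{R_1}+\frac1{R_1x}\Big)^2\rho(x)\,dx.$$
By dominated convergence, this is at most $\eta^2\Lambda(k)^2$ for large $R_1$.

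For $0\le i\le4$ we have $|F|^2x^{2i}\le C_{R_1}\min(1,x)^6$. Cauchy–Schwarz and (8) give the first bound below, and (7) gives the second:
$$\sup_t|\nabla^ic^{(1)}_t|\le C_{R_1}k^{-i}\Lambda(k),\qquad\int|\hat c^{(1)}|^2\le\sup_\omega\frac{|F|^2}g\le\frac{C_{R_1}}{g(1/k)}.\tag{15}$$

*Step 2: truncation.* Fix a smooth, even, positive definite function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. It is the characteristic function of a variable $\xi$ having all moments. Put $c_t^{(2)}=\chi\{t/(R_2k)\}\,c_t^{(1)}$. Extending $g$ periodically and using Jensen's inequality,
$$\|c^{(2)}\|_g^2\le E\int|\hat c^{(1)}(\omega)|^2\,g\{\omega+\xi/(R_2k)\}.$$
For every real $\theta$ and almost every $\omega\in[-\pi,\pi]$,
$$g(\omega+\theta)\le(1+C\eta)\,g(\omega)+C_\eta\,g(1/k)\,(|k\theta|+|k\theta|^5).$$
When $|\theta|\le\eta|\omega|$, this follows from the second condition in (6). Otherwise $|\omega+\theta|\le(1+1/\eta)|\theta|$, and it follows from (7).

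Together with (15), this gives $\|c^{(2)}\|_g^2\le1+C\eta+C_{\eta,R_1}/R_2$. Also $\chi(1/R_2)\to1$. For large $R_2$ we thus have
$$\|c^{(2)}\|_g\le1+C\eta,\qquad|c_k^{(2)}-c_k^{(1)}|\le\eta\Lambda(k).$$
The sequence $c^{(2)}$ is supported in $[1,R_2k]$. By the product rule for differences, it also obeys the first bound in (15).

*Step 3: spline approximation.* Let $r$ be the largest power of two not exceeding $\max(1,k/R_3)$, so that $k/(2R_3)\le r\le k$. Put $y_i=c^{(2)}_{1+ir}$, which vanishes unless $0\le i<\nu:=2R_2R_3$. Define
$$c^{(3)}=\sum_iy_iB_r(\cdot-1-ir)=b_r^{*3}*\mathcal Hc^{(2)},$$
where $\mathcal H$ replaces a sequence on each block $(ir,(i+1)r]$ by its first value there.

If $r=1$, then $u=c^{(3)}-c^{(2)}$ is zero. Otherwise $r\le k/R_3$. We have $\nabla(b_r*f)_t=(f_t-f_{t-r})/r$, and $\mathcal H$ commutes with shifts by $r$. Hence
$$\nabla^3c^{(3)}=\mathcal H(b_r^{*3}*\nabla^3c^{(2)}).$$
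So $c_t^{(3)}$ and $\nabla^3c_t^{(3)}$ are averages of $c^{(2)}$ and $\nabla^3c^{(2)}$, respectively, over points within $4r$ of $t$. By (15),
$$|u_t|+k^3|\nabla^3u_t|\le C_{R_1}\Lambda(k)/R_3 .$$
At most $CR_2k$ of these terms are nonzero. Using (7),
$$\|u\|_g^2\le Cg(1/k)\sum_t\{u_t^2+k^6(\nabla^3u_t)^2\}\le C_{R_1}R_2/R_3^2,$$
which is at most $\eta^2$ for large $R_3$.

*Step 4: rounding.* Put $\lambda=\eta\Lambda(r)/\sqrt\nu$, and let $z_i$ be an integer nearest to $y_i/\lambda$ for $0\le i<\nu$. By (10), $\|c'-c^{(3)}\|_g\le C\eta$. Hence $\|c'-c^{(2)}\|_g\le C\eta$, and (9) gives $|c_k'-c_k^{(2)}|\le C\eta\Lambda(k)$. Finally, (7) and (15) bound $|z_i|$ in terms of $\eta$ and $K$. Thus $z$ belongs to a finite set depending only on these. ∎

### Proof of Theorem 4

*Part (c).* Apply Lemma 7 to the oracle contrast, for which $\|c\|_g=1$ and $c_k=\tau_k$. By (11), $c_k'\ge(1-C\eta)\tau_k$, which is positive for small $\eta$. The ratio $S$ is unaffected by the factor $\lambda$. For large $n$, therefore, $c'$ acts as one of the contrasts (5) with $p=0$, and $k$ lies in its window zero.

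Since $\mathcal Z$ is finite and $r\in[k/C_\eta,k]$, we have
$$m\ge n/(C_\eta k)-2,\qquad A\le(1+o(1))L'.$$
Thus $m/L'\to\infty$, and the multiplier in (14) is at most $(2+o(1))L'$.

Form the $Y_j$ from $c'$. By (10), their covariance matrix has norm at most $C\lambda^2|z|^2/\Lambda(r)^2\le C_\eta$. Hence $m^{-1}\sum_{j=1}^mY_j^2$ has mean $\|c'\|_g^2\le1+C\eta$ and variance at most $C_\eta/m$. Meanwhile $|Y_0|\ge(1-C\eta)\Delta-O_P(1)$. If $\eta$ is small in terms of $\delta$ and $K$, then (14) holds with probability tending to one.

*Part (a).* It suffices to reject at the smaller level $\alpha_n=1/\log\log n$, for which $L=\log\log\log n$. By passing to subsequences we may treat two cases.

If $n/k>\log n$, then $L'\le(1+o(1))\log\log n$ and $L'k/n\to0$. Part (c) applies with $\delta/2$.

If $n/k\le\log n$, then $L'\le CL$. Since $k/h\le L'$, (7) gives $\beta_*(L')^2\le CL^5/\Lambda(k)^2$. By (11), $\beta^2\ge(\log\log n)/\{C\Lambda(k)^2\}$, which is of larger order. Theorem 3(b) applies.

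*Part (b).* We use the standard truncated second moment method; compare Dümbgen and Spokoiny (2001). Let $N=\lfloor\log_2n\rfloor$ and $k_i=2^i$ for $0\le i<N$. Under the null, the variables $Z_i=J_{k_i}$ are standard normal, with correlations $\varrho_{ij}$. By (9),
$$\operatorname{Var}\Big(\sum_ix_iZ_i\Big)=\max_c\frac{(\sum_ix_ic_{k_i}/\tau_{k_i})^2}{\|c\|_g^2}\le\int\frac1g\Big|\sum_i\frac{x_i\psi_{k_i}}{\tau_{k_i}}\Big|^2,$$
where $c$ is supported in $[1,n]$. Use (8), (11), the bound $x\rho(x)\le e^{-|\log x|/K}$, and the substitution $u=\log\omega$. The $(i,j)$ coefficient of the last quadratic form is then bounded in modulus by
$$C\int_{-\infty}^\infty\exp\Big\{-\frac{|u+i\log2|+|u+j\log2|}{2K}\Big\}\,du .$$
These bounds have row sums at most $C$. Hence $(\varrho_{ij})$ has operator norm at most $C$, and each of its rows has at most $C\Delta^6$ entries exceeding $\Delta^{-3}$.

The likelihood ratio for a positive change of size $\Delta/\tau_{k_i}$ at $k_i$ is $\mathcal L_i=\exp(\Delta Z_i-\Delta^2/2)$. Put $\tilde{\mathcal L}_i=\mathcal L_i\,1(Z_i\le\Delta+\sqrt\Delta)$. Then $E\tilde{\mathcal L}_i=\Phi(\sqrt\Delta)\to1$, and
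$$E\tilde{\mathcal L}_i\tilde{\mathcal L}_j\le\min\big(e^{\Delta^2\varrho_{ij}},\ e^{\Delta^2/2+\Delta^{3/2}}\big).$$
Because $e^{\Delta^2/2}=(\log n)^{(1-\delta)^2}$, it follows that
$$E\Big(\frac1N\sum_i\tilde{\mathcal L}_i\Big)^2\le e^{1/\Delta}+\frac{C\Delta^6}N\,e^{\Delta^2/2+\Delta^{3/2}}\to1.$$
Thus $N^{-1}\sum_i\mathcal L_i\to1$ in $L^1$. The average power over these $N$ alternatives is at most $\alpha+o(1)$. ∎

### Proof of Proposition 5

Here constants depend only on $\kappa$. We use two published results about $\xi=(\xi_l)$.

- The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\Pr(|\xi^\top W\xi-\operatorname{tr}W|>x)\le2\exp\{-C^{-1}\min(x^2/\|W\|_{\rm HS}^2,\ x/\|W\|)\}.$$
- An orthogonal projection of $\xi$ of rank $j$ has a density on its range bounded by $C^j$ (Rudelson and Vershynin, 2015).

Both are free of the ambient dimension. They extend to finite-rank forms in infinitely many $\xi_l$ by approximation.

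As in Theorem 1, we may assume a nonsingular covariance, since standard normal variables meet the hypotheses. The derivations of (2) and (4) involve only the covariance matrix, so both remain true. Write $Q=\sum_i\mu_i\langle v_i,\xi\rangle^2$ with $\mu_i\ge0$ and orthonormal $v_i$. Then
$$H:=\sum_i\log(1+\mu_i)=\log D\ge m\log(1+s)-1.$$
By (2), the event in (1) requires $R^2/V>H/8$ or $Q\le H/8$. The first has probability at most $Ce^{-H/C}$, by Hanson–Wright.

For the second, let $\mathcal I=\{i:\mu_i>b\}$, where $b$ is a large constant. The density bound gives
$$Ee^{-Q/2}\le\prod_{i\in\mathcal I}C\mu_i^{-1/2}\le\prod_{i\in\mathcal I}(1+\mu_i)^{-1/4}.$$
If $\mathcal I$ contributes at least half of $H$, Markov's inequality yields $\Pr(Q\le H/8)\le e^{-H/16}$.

Otherwise $\theta=\sum_{i\notin\mathcal I}\mu_i\ge H/2$. The part of $Q$ indexed by $i\notin\mathcal I$ has mean $\theta$, operator norm at most $b$, and squared Hilbert–Schmidt norm at most $b\theta$. Hanson–Wright gives $\Pr(Q\le\theta/2)\le2e^{-\theta/C}$. In both cases the probability is at most $Ce^{-H/C}$. ∎

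### Proof of Corollary 6

There are at most $2n/2^j$ intervals of length $2^j$, so $\sum_I\alpha_I\le\alpha$. Applying Theorem 2 to the intervals without a joinpoint proves (a).

For (b), take $2^j\in(D/4,D/2]$. Each joinpoint lies in the middle half of an interval $I$ of this length. These intervals lie in $(0,n]$, are disjoint, and contain one joinpoint each. For the test on $I$ at level $\alpha_I$, we have $L'\asymp L_D$ and $h\asymp D/L_D$, so $\beta_*(L')^2\asymp D\,g(L_D/D)$. By Theorem 3(b), $I$ fails to be rejected with probability at most $\alpha_I$. These failures and the false rejections concern different intervals, so their total probability is at most $\alpha$. ∎

## References

Andrews, D. W. K. (2003). End-of-sample instability tests. *Econometrica* 71, 1661–1694.

Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences* 139, 6497–6505.

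Beaulieu, C., Gallagher, C., Killick, R., Lund, R. and Shi, X. (2024). A recent surge in global warming is not detectable yet. *Communications Earth & Environment* 5, 576.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Annals of Statistics* 14, 1171–1179.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29, 124–152.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *Journal of the American Statistical Association* 119, 1633–1646.

Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2009). Simple, robust, and powerful tests of the breaking trend hypothesis. *Econometric Theory* 25, 995–1029.

Iacone, F., Leybourne, S. J. and Taylor, A. M. R. (2013). Testing for a break in trend when the order of integration is unknown. *Journal of Econometrics* 176, 30–45.

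Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28, 453–468.

Jarušková, D. (1998). Testing appearance of linear trend. *Journal of Statistical Planning and Inference* 70, 263–276.

Lund, R. B., Beaulieu, C., Killick, R., Lu, Q. and Shi, X. (2023). Good practices and common pitfalls in climate time series changepoint techniques: a review. *Journal of Climate* 36, 8041–8057.

Perron, P. and Yabu, T. (2009). Testing for shifts in trend with an integrated or stationary noise component. *Journal of Business & Economic Statistics* 27, 369–396.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

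Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 2015, 9594–9617.

Sayginsoy, Ö. and Vogelsang, T. J. (2011). Testing for a shift in trend at an unknown date: a fixed-b analysis of heteroskedasticity autocorrelation robust OLS-based tests. *Econometric Theory* 27, 992–1025.

Shi, X. and Lund, R. (2025). The asymptotic distribution for a single joinpoint changepoint model. arXiv:2511.17942.

Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. and Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. *Physica D* 58, 77–94.
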